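# The Sharp Exponent of the Critical Actuator Failure Rate in Bilateral Boundary Control of Strongly Unstable 1-D Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how reliable two boundary actuators must be to stabilize $u_t=\epsilon u_{xx}+(\Lambda+\lambda(x))u$ on $[-L,L]$ in mean square, for a fixed bounded $\lambda$ and large $\delta=L\sqrt{\Lambda/\epsilon}$. The actuators independently fail at Markov rate $\phi$ and are repaired at rate $2r\Lambda$, and the controller knows which are working. For fixed $r>1/2$, the critical failure rate is $e^{-\kappa(r)\delta}$ up to a power of $\delta$, with $\kappa$ explicit. Below this range a linear feedback stabilizes the plant, and above it no causal controller does. For $r>1$ a single actuator has critical rate $e^{-2\kappa(r)\delta}$ in the same sense, and the bilateral exponent is attained by switching both actuators off during any outage. If simultaneous outages are excluded, the formula extends to slow repair. In that model, for a fixed plant and repair rate, the best mean-square decay rate is asymptotic to an explicit multiple of $\log^2(1/\phi)$ as $\phi\to0$.

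## I. Introduction

Bilateral backstepping, with one actuator at each end of an interval, was introduced by Vazquez and Krstic [1]. It has been extended to arbitrary folding points and output feedback [2] and to coupled parabolic systems [3]; see the survey [4]. Two benefits of the second actuator are put forward in [1]. The gains are smaller when the instability parameter $\delta$ is large. In addition, the loop can survive a fault by passing to a unilateral law, and fault-tolerant design is left there as future work.

Passing to a unilateral law handles one permanent fault. When actuators fail and are repaired repeatedly, each outage starts a transient whose size can be exponential in $\delta$. It is then unclear which failure rates can be tolerated, what the surviving actuator should do, and how much reliability the second actuator provides. This paper answers these questions for mean-square stabilization, to within a power of $\delta$. The negative half of the answer applies to all causal controllers, including nonlinear and time-varying ones with instantaneous fault detection.

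The closest earlier results are the following. For permanent faults in finite dimension, fault-tolerant compensators were constructed in [5]. For Markov faults, mean-square stabilizability is characterized by coupled Riccati equations [6], [7]. That test applies to the unstable modes of a given plant, but its dimension grows with $\delta$ and it does not show how the threshold depends on the parameters. An explicit threshold is known for single-input discrete-time plants with independent losses [8]. For heat equations with two distributed actuators, null controllability survives an unknown switching between them [9]. For a class of randomly switched finite-dimensional systems, any almost-sure decay rate can be assigned [10]. By contrast, we find that rare failures of boundary actuators limit the mean-square decay rate even if one actuator is always working. We know of no earlier determination of the failure threshold for this plant.

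The main tool is the folding of the domain at its midpoint, as in [1]. The Cauchy data there form a flat output in the sense of [11]. We also use the moment method [12], the description of minimum-energy control by $H^2$ interpolation (compare [13]), and an analytic multiplier, a familiar device in estimates of control cost [14]. The step that excludes all causal controllers is an inequality showing that an input subject to random outages must be small compared with a filtered flat output.

The paper is organized as follows. Section II states the problem and the main result. Section III folds the domain and collects the estimates. Section IV designs the control laws, and Section V shows that their exponent cannot be improved. Section VI compares unilateral and bilateral actuation and finds the best decay rate. Section VII contains concluding remarks.

## II. Reaction-Diffusion PDEs with Unreliable Actuators

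Consider the plant
$$u_t=\epsilon u_{xx}+(\Lambda+\lambda(x))u,\qquad u(t,L)=v_1(t),\quad u(t,-L)=v_2(t),\tag{1}$$
where $\lambda$ is real, bounded and measurable, and $\Lambda>0$ is a constant. The boundary value $v_i$ equals the command $U_i$ while actuator $i$ works, and is zero while it is down. We measure length in units of $L$ and time in units of $L^2/\epsilon$. Thus $\epsilon=L=1$ and $\Lambda=\delta^2$.

The fault state is $m(t)=0$ if both actuators work, $m(t)=i\in\{1,2\}$ if only actuator $i$ works, and $m(t)=3$ if neither does. It is a Markov chain with rates $\phi,\rho>0$, of one of two types.

- **(I) Independent faults.** Each working actuator fails at rate $\phi$, and each failed actuator is repaired at rate $\rho$.
- **(S) Single faults.** The rates are the same, except that an actuator cannot fail while the other is down. State 3 is absent.

A control is *causal* if it is progressively measurable with respect to the history of $m$. It may depend on the initial condition $u_0$, so this class includes the signals produced by any feedback law. The plant is *stabilizable* if, for every $u_0\in L^2(-1,1)$ and every $m(0)$, some causal control gives
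$$\mathbb E\int_0^\infty\big(\|u(t)\|^2+|v(t)|^2\big)\,dt<\infty .\tag{2}$$

Let $r=\rho/(2\Lambda)$ and define
$$\kappa(r)=\begin{cases}\dfrac4\pi\Big(\sqrt{r+1}\,\operatorname{arsinh}\dfrac1{\sqrt r}-\sqrt{r-1}\,\arcsin\dfrac1{\sqrt r}\Big),& r\ge1,\\[2mm] \kappa(1)\,\big(1+\sqrt{1-r}\big),&0\le r<1.\end{cases}\tag{3}$$
In particular $\kappa(1)=\frac{4\sqrt2}{\pi}\log(1+\sqrt2)\approx1.587$.

**Theorem 1.** *Fix $\lambda$ and $R>2$. Consider either model (I) with $\frac12+\frac1R\le r\le R$, or model (S) with $\rho\ge\frac1R$ and $r\le R$. There are $c$ and $\delta_0$, depending only on $\lambda$ and $R$, such that the following hold for $\delta\ge\delta_0$.*

*(a) If $\phi\le\delta^{-c}e^{-\kappa(r)\delta}$, a static linear feedback depending on $m(t)$ makes $\mathbb E(\|u(t)\|^2+|v(t)|^2)$ decay exponentially. If $r\ge1+\frac1R$, this feedback can be taken to be zero whenever $m(t)\ne0$.*

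*(b) If $\phi\ge\delta^{c}e^{-\kappa(r)\delta}$, the plant is not stabilizable.*

By the *critical failure rate* we mean the range between these two bounds.

In model (I), a fixed $r<1/2$ rules out stabilization for large $\delta$, whatever $\phi$ is. Indeed, a double outage outlasts time $t$ with probability $e^{-2\rho t}$, while the square of the first mode grows like $e^{2(\Lambda+O(1))t}$.

## III. Folding the Domain

Below, $c$ and the constants in $O(1)$ and $\asymp$ depend only on $\lambda$ and $R$, while $C$ may depend on all parameters. We write $\alpha\lesssim\beta$ if $\alpha\le\delta^c\beta$ for large $\delta$. A hat denotes the Laplace transform in time. The space $H^2$ consists of the transforms of functions in $L^2(0,\infty)$, with the $L^2$ norm.

### A. Modes and midpoint data

Let $s_1>s_2>\cdots$ be the Dirichlet eigenvalues of $\mathcal A=\partial_x^2+\Lambda+\lambda$, with orthonormal eigenfunctions $e_n$. Solutions of (1) are defined through the modes $z_n=\int ue_n\,dx$, which satisfy
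$$\dot z_n=s_nz_n+b_n^Tv,\qquad b_n=\big(-e_n'(1),\,e_n'(-1)\big)^T.\tag{4}$$
It is classical [15] that $s_n=\Lambda-\pi^2n^2/4+O(1)$, and that both entries of $b_n$ have modulus $\asymp n$. The number $N$ of positive eigenvalues is therefore $O(\delta)$.

Let $X(s,x)$ and $Y(s,x)$ solve $\mathcal Ay=sy$ with Cauchy data $(1,0)$ and $(0,1)$ at $x=0$. Denote their values at $x=1$ by $X_1,Y_1$ and at $x=-1$ by $X_2,Y_2$. The matrix that maps midpoint data to boundary values is
$$M(s)=\begin{pmatrix}X_1(s)&Y_1(s)\\X_2(s)&Y_2(s)\end{pmatrix},\qquad D(s)=\det M(s).$$
Since $XY_x-X_xY=1$, neither row of $M$ ever vanishes. The zeros of $D$ are the $s_n$, and those of $Y_i$ are the Dirichlet eigenvalues of the half-interval next to actuator $i$. All these zeros are simple.

The Wronskian of $e_n$ with any solution of $\mathcal Ay=s_ny$ is constant, so $b_n^TM(s_n)=0$. As $M(s_n)$ has rank one,
$$\operatorname{range}M(s_n)=\ker b_n^T.\tag{5}$$

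Put $E(s)=\exp(\operatorname{Re}\sqrt{s-\Lambda})\ge1$. For $(\Delta,l)$ equal to $(D,2)$ or $(Y_i,1)$, let $d_\Delta(s)$ be the minimum of 1 and the distance from $s$ to the zeros of $\Delta$. Then
$$\|M(s)\|\le cE(s),\qquad |\Delta(s)|\ge\frac{E(s)^l\,d_\Delta(s)}{c\,(1+|s-\Lambda|)}.\tag{6}$$
The first bound is classical, as is the expansion $\pm k\Delta=\sin(lk)+O(E^l/|k|)$ with $k^2=\Lambda-s$ [15, Chs. 1–2]. For large $k$, the expansion gives the second bound outside discs of a fixed small radius around the zeros of $\sin(lk)$. Each such disc contains one zero $k_n$, and there we apply the minimum principle to $k\Delta/(k-k_n)$. For bounded $k$, simplicity of the zeros suffices.

It follows from (6) that
$$\|M(s)^{-1}\|\le\frac{c\,(1+|s-\Lambda|)}{E(s)\,d_D(s)}.\tag{7}$$

### B. The multiplier

For $\operatorname{Re}q\ge0$ and $\operatorname{Re}s\ge0$, define
$$f(q)=\frac1\pi\int_0^\infty\log\frac{q+|1-y^2|}{y^2}\,dy,\qquad F(s)=e^{\delta f(s/\Lambda)}.$$
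Both functions are analytic in the open right half-plane, continuous on its closure, and real and increasing on $[0,\infty)$. The identity $\operatorname{Re}\sqrt z=\frac1\pi\int_0^\infty\log|1+z/y^2|\,dy$ gives
$$\log\frac{|F(s)|}{E(s)}=\frac\delta\pi\int_0^1\log\left|\frac{q+1-y^2}{q-1+y^2}\right|dy,\qquad q=\frac s\Lambda.\tag{8}$$
Hence $1\le|F|/E\le C$ in the right half-plane, with $|F|=E$ on the imaginary axis. On each vertical line, $|F|/E$ is largest at the real point.

Evaluating the integral in (8) gives
$$\kappa(q)=2f(q)-2\sqrt{q-1}>0\qquad(q\ge1).$$
So $\kappa$ is Hölder continuous with exponent $1/2$ on bounded intervals. Set
$$\Gamma=e^{\kappa(r)\delta/2}.$$
Changing $\Lambda$ or $\rho$ by $O(1)$ changes $r$ by $O(\delta^{-2})$, and therefore changes $\Gamma$ by a bounded factor.

### C. Fast and slow repair

The zeros of $D$, $Y_1$ and $Y_2$ are translates by $\Lambda$ of three fixed sequences, each with gaps bounded below. So there is $c_0\in(0,1)$ such that every interval of length one contains a point at distance at least $c_0$ from all of them. Call such points *regular*. In both halves of the proof we first move $\Lambda$ by $O(1)$ so that 0 is regular.

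Let $c_1=\|\lambda\|_\infty+4\pi^2+1$ and $c_2=4c_1+6$. We can then choose a regular point $a$ with
$$2\le2a-\rho\le c_2,\qquad |a-\Lambda|\ge c_1.\tag{9}$$
There are two cases.

*Fast repair: $a\ge\Lambda+c_1$.* Here $a>s_1$, and (8) gives
$$F(s)/E(s)\asymp\Gamma\qquad(a\le s\le a+2).\tag{10}$$

*Slow repair: $a\le\Lambda-c_1$.* Here each $Y_i$ has at least two zeros larger than $a$. For $\operatorname{Re}s\ge a$, define a second multiplier
$$F_*(s)=\exp\Big(\sqrt{\Lambda-a}\;f\Big(\frac{s-a}{\Lambda-a}\Big)\Big).$$
As before, $1\le|F_*|/E\le C$, with $|F_*|=E$ on the line $\operatorname{Re}s=a$. Since $|f(q)-f(1)|\le c|q-1|$ for $q\ge0$, we have $\log(FF_*)(s)=f(1)(\delta+\sqrt{\Lambda-a})+O(1)$ for real $s\geq a$ with $s=\Lambda+O(1)$. Together with monotonicity, this gives
$$(FF_*)(s)\asymp\Gamma\ \ \text{for such }s,\qquad (FF_*)(s)\le c\Gamma\ \ \text{for }a\le s\le s_1.\tag{11}$$

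## IV. Fault-Tolerant Control Laws

We prove Theorem 1(a). Increase $\Lambda$ by an amount in $[c_2,c_2+1]$ so that 0 is regular. It suffices to find a static linear feedback for the new plant such that
$$\mathbb E\big(\|u(t)\|^2+|v(t)|^2\big)\le Ce^{c_2t}\|u_0\|^2.\tag{12}$$
The same feedback then gives the bound $Ce^{-c_2t}\|u_0\|^2$ for the original plant.

### A. The minimum-energy norm

Write the first $N$ equations of (4) as $\dot z=Az+Bv$. Let $B_1,B_2$ be the columns of $B$, and let $\mathbf e_n$ be the coordinate vectors. Define
$$G=\int_0^\infty e^{-At}BB^Te^{-At}dt,\qquad V_0(z)=\|z\|_0^2=z^*G^{-1}z.$$
The minimum-energy formula reads
$$\|z\|_0=\min\{\|h\|_{H^2}:\ b_n^Th(s_n)=z_n\ \text{for }n\le N\}.\tag{13}$$
We also write $\|\cdot\|_0$ for the induced matrix norm.

**Lemma 1.** *We have $|z|\lesssim\|z\|_0$, $\|B_i\|_0\lesssim1$ and $\|\mathbf e_n\|_0\lesssim F(s_n)$. For $\operatorname{Re}\zeta\ge c_0$,*
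$$\|(\zeta-A)^{-1}\|_0\lesssim\frac{|F(\zeta)|}{E(\zeta)\,d_D(\zeta)\,|\zeta+1|}.\tag{14}$$

*Proof.* The diagonal entries $G_{nn}=|b_n|^2/(2s_n)$ satisfy $1\lesssim G_{nn}\lesssim1$. Hence $\operatorname{tr}G\lesssim1$, which gives the first bound.

Let $\tilde A=G^{-1/2}AG^{1/2}$. From $AG+GA=BB^T$ we get
$$\tilde A+\tilde A^T=G^{-1/2}BB^TG^{-1/2}\succeq0.$$
Taking the trace gives $\|B_1\|_0^2+\|B_2\|_0^2=2\operatorname{tr}A\lesssim1$. Taking the Frobenius norm gives $2\|\tilde A\|_{\rm Fr}^2+2\operatorname{tr}A^2\le4(\operatorname{tr}A)^2$, so $\|A\|_0\lesssim1$.

For $|\zeta|\ge2\|A\|_0$, the Neumann series gives (14). For the remaining $\zeta$, which satisfy $|\zeta|\lesssim1$, let $h$ attain (13) and put
$$\tilde h(s)=\frac1{\zeta-s}\Big(h(s)-\frac{M(s)}{F(s)}\,F(\zeta)M(\zeta)^{-1}h(\zeta)\Big).$$
The bracket vanishes at $s=\zeta$, and $\|M/F\|\le c$ in the right half-plane. Thus $\tilde h\in H^2$. Using $|h(\zeta)|\le\|h\|/\sqrt{2c_0}$, we find
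$$\|\tilde h\|\le c\big(1+|F(\zeta)|\,\|M(\zeta)^{-1}\|\big)\|h\|.$$
By (5), $b_n^T\tilde h(s_n)=z_n/(\zeta-s_n)$. Now (13) and (7) give (14).

Finally, multiply (14) by $|\zeta-s_n|$ and let $\zeta\to s_n$. This yields $\|\mathbf e_n\|_0\sqrt{G_{nn}}=\|\mathbf e_n\mathbf e_n^T\|_0\lesssim F(s_n)$. ∎

### B. The feedback in each fault state

When $m=0$, use $v=-B^TG^{-1}z$. Then $\dot V_0=-|v|^2\le0$.

When $m=i\in\{1,2\}$, consider the discounted cost
$$J_i=\int_0^\infty e^{-2at}\big((\rho+1)V_0(z(t))+v_i(t)^2\big)dt,\qquad \dot z=Az+B_iv_i.$$
For fast repair, use $v_i=0$. For slow repair, use the static feedback that minimizes $J_i$, which exists because $(A,B_i)$ is controllable. In either case the resulting cost $V_i$ is a positive definite quadratic form in the initial state, and
$$\dot V_i\le2aV_i-(\rho+1)V_0.\tag{15}$$

In model (I), define also
$$V_3(z)=\rho\int_0^\infty e^{-2\rho t}(V_1+V_2)(e^{At}z)\,dt.$$
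In model (S), all terms involving $V_3$ are omitted.

**Lemma 2.** $V_1+V_2+V_3\lesssim\Gamma^2V_0$.

*Proof.* For fast repair, apply Plancherel's theorem on the line $\operatorname{Re}\zeta=a$. By (14) and (10), $V_i\lesssim\Gamma^2V_0$ for $i=1,2$. Moreover $V_i(e^{At}z)\le e^{2at}V_i(z)$ and $\rho-a\ge\rho/4$, so $V_3\le c(V_1+V_2)$.

For slow repair, we show that $V_i(\mathbf e_n)\lesssim\Gamma^2$ for each $n\le N$. If $s_n<a$, the zero control has cost $\lesssim F(s_n)^2\lesssim\Gamma^2$. If $s_n>a$, take the real control with transform
$$\hat v_i(s)=-\frac{D(s)}{b_{n,i}\,D'(s_n)\,(s-s_n)}\;\frac{(FF_*)(s_n)}{(FF_*)(s)}.$$
Since $|D|\le cE^2\le c|FF_*|$, this function lies in $H^2$ of the half-plane $\operatorname{Re}s>a$. By (6) and (11), on the boundary line
$$|\hat v_i(s)|\lesssim\frac{\Gamma\,E(s)}{|F(s)|\,|s-s_n|}.$$
It equals $-1/b_{n,i}$ at $s_n$ and vanishes at the other eigenvalues in the half-plane. Therefore $\hat z=(s-A)^{-1}(\mathbf e_n+B_i\hat v_i)$ has no poles there and also lies in $H^2$. Lemma 1 gives $\|\hat z(s)\|_0\lesssim\Gamma/|s-s_n|$ on the line, so $J_i\lesssim\Gamma^2$ by Plancherel's theorem.

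Since $\sqrt{V_i}$ is a norm, it follows that $V_i(z)\lesssim\Gamma^2|z|^2$. In model (I), $\rho-s_1\ge1$ for large $\delta$, and $|e^{At}z|\le e^{s_1t}|z|$. Hence $V_3(z)\lesssim\Gamma^2|z|^2$ as well. The bound $|z|^2\lesssim V_0(z)$ completes the proof. ∎

### C. Closed-loop stability

If $\phi\le\delta^{-c}\Gamma^{-2}$ with $c$ large enough, Lemma 2 gives $\phi(V_1+V_2+V_3)\le V_0$. Let $\mathcal L$ be the generator of the closed-loop process $(z,m)$. Using (9) and (15),
$$\begin{aligned}
(\mathcal LV)_0&\le\phi(V_1+V_2)\le V_0,\\
(\mathcal LV)_i&\le(2a-\rho)V_i-V_0+\phi V_3\le c_2V_i\qquad(i=1,2),\\
(\mathcal LV)_3&=0.
\end{aligned}$$
Thus $\mathbb EV_{m(t)}(z(t))\le e^{c_2t}V_{m(0)}(z(0))$, which bounds $z$ and $v$ as in (12).

The modes $n>N$ are stable. They respond to $v$ through a convolution kernel of norm at most
$$g(t)=\Big(\sum_{n>N}|b_n|^2e^{2s_nt}\Big)^{1/2}.$$
This function is $O(t^{-3/4})$ near zero and decays exponentially, so it is integrable. Minkowski's inequality now gives (12).

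If $r\ge1+1/R$ and $\delta$ is large, repair is fast, so the feedback vanishes for $m\ne0$. This proves Theorem 1(a). ∎

### D. Output feedback with unreliable sensors

**Proposition 1.** *Under the hypotheses of Theorem 1(a), suppose that only $y=(-u_x(t,1),u_x(t,-1))^T$ is measured. Suppose that the two sensors fail according to an independent copy $m'$ of the fault chain, whose current state is known. Then an observer-based controller achieves exponential stability in mean square.*

*Proof.* Keep the increased $\Lambda$. Write the feedback above as $v=K_mz$, where $K_m$ has zero rows for failed actuators. Let the observer be a copy of (1), with the true boundary values, modes $z^o_n$ and output $y^o$. Add the injection $K_{m'}^T(y^o-y)$ to its first $N$ modes; this uses only working sensors. Apply $v=K_mz^o$.

The error modes with $n>N$ decay freely. The others satisfy
$$\dot{\tilde z}=(A+BK_{m'})^T\tilde z+\chi(t),\qquad |\chi(t)|\le Cg(t)\|\tilde u_0\|,$$
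where $\tilde u_0$ is the initial error. The transition matrix of this equation is the transpose of the transition matrix of $A+BK_{m'}$ along the time-reversed fault path. Both fault chains are irreducible and reversible. Hence its second moment is also at most $Ce^{c_2t}$, from any initial fault state.

Variation of constants, the Markov property and Minkowski's inequality give $\mathbb E|\tilde z|^2\le Ce^{c_2t}$ and then $\mathbb E|z|^2\le C(1+t)^2e^{c_2t}$, for initial data of unit norm. The remaining modes are treated as before. Returning to the original $\Lambda$ gives exponential decay. ∎

## V. A Limit for All Causal Controllers

We prove Theorem 1(b). Assume that the plant is stabilizable. Decrease $\Lambda$ by at most 1 so that 0 is regular. This preserves stabilizability, since one can multiply $u$ and $v$ by a decaying exponential. Write $\mathcal E[\,\cdot\,]=\mathbb E\int_0^\infty(\,\cdot\,)\,dt$.

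### A. A filtered flat output

Start from $u_0=0$ and $m(0)=0$, and command $U=(1,1)^T$ on $[0,1]$. After time 1, command $\sum_{n\le N}z_n(1)U^{(n)}$, where $U^{(n)}$ is a time-shifted control that satisfies (2) from the state $e_n$ and the fault state $m(1)$.

Since $z(1)$ is bounded, this gives a causal boundary input with $0<\mathcal E[|v|^2]<\infty$ and $\mathcal E[|z|^2]<\infty$. Square integrability of the unstable modes in (4) forces, almost surely,
$$b_n^T\hat v(s_n)=0\qquad(n\le N).\tag{16}$$

Define $\eta$ by
$$\hat\eta=T\hat v,\qquad T(s)=\frac{F(s)}{(s+1)^3}\,M(s)^{-1}.\tag{17}$$
By (7), $T$ decays like $|s|^{-2}$ in the right half-plane, away from its finitely many poles. It is therefore the transform of a real causal kernel, so $\eta$ is adapted to the history of $m$.

By (5) and (16), the adjugate of $M(s_n)$ annihilates $\hat v(s_n)$. The zeros of $D$ are simple, so $\hat\eta$ has no poles in the right half-plane, and $\hat\eta\in H^2$ almost surely. Since $|F|=E$ on the imaginary axis, (7) gives
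$$0<\mathcal E[|\eta|^2]\lesssim\mathbb E\int_{\mathbb R}\frac{|\hat v(\mathrm i\omega)|^2}{(1+\omega^2)^2}\,d\omega<\infty.\tag{18}$$
We will show that outages force an inequality in the opposite direction.

### B. The effect of outages

Fix an actuator $i$, real nodes $\zeta_1>\dots>\zeta_n>a$, and real weights $w_k$ with $\sum_kw_k=0$. Let $Z=\operatorname{diag}(\zeta_k)$, and let $P$ be the $n\times2$ matrix with rows
$$p_k=\frac{(\zeta_k+1)^3}{F(\zeta_k)}\big(X_i(\zeta_k),\,Y_i(\zeta_k)\big).$$
Define
$$Q=\int_0^\infty e^{2at}e^{-Zt}PP^Te^{-Zt}dt,\qquad \sigma=w^TQw+(Zw)^TQ(Zw),$$
$$W(s)=\sum_k\frac{w_k}{\zeta_k-s}.$$
The nodes are distinct and the rows $p_k$ are nonzero, so $Q$ is positive definite. It satisfies
$$(Z-a)Q+Q(Z-a)=PP^T.\tag{19}$$

**Lemma 3.** *In both fault models,*
$$\mathbb E\int_{\mathbb R}|W(\mathrm i\omega)\,\hat v_i(\mathrm i\omega)|^2d\omega\le c\,\sigma\,(1+1/\phi)\,\mathcal E[|\eta|^2].$$

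*Proof.* Define an adapted process $\xi$ by
$$\dot\xi_k=\zeta_k\xi_k+p_k\eta-v_i,\qquad\xi_k(0)=0.$$
Its transform is $\hat\xi_k=(\hat v_i-p_k\hat\eta)/(\zeta_k-s)$. By (17), the numerator vanishes at $\zeta_k$. Hence $\hat\xi_k\in H^2$ and $\mathcal E[|\xi|^2]<\infty$.

Let $V=\xi^TQ^{-1}\xi$. While actuator $i$ is down we have $v_i=0$, and (19) gives
$$\dot V=2aV+|P^TQ^{-1}\xi+\eta|^2-|\eta|^2\ge2aV-|\eta|^2.$$
Let $I_{\rm d}$ be the indicator that actuator $i$ is down, and $I_{\rm f}$ the indicator that it can fail. Thus $I_{\rm f}=1-I_{\rm d}$ in model (I), and $I_{\rm f}=1_{\{m=0\}}$ in model (S).

Apply Dynkin's formula to $VI_{\rm d}$. Let the terminal time tend to infinity along a sequence on which $\mathbb EV\to0$. Since $2a-\rho\ge2$, we obtain
$$2\,\mathcal E[VI_{\rm d}]+\phi\,\mathcal E[VI_{\rm f}]\le\mathcal E[|\eta|^2].\tag{20}$$

Put $\ell=w^T\xi$, so that $\ell^2\le\sigma V$. We claim that
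$$\mathcal E[\ell^2]\le c\,\sigma(1+1/\phi)\,\mathcal E[|\eta|^2].\tag{21}$$
In model (I), this follows at once from (20).

In model (S), we must also cover the times when the other actuator is down. Since $\sum_k w_k=0$, the input drops out of the derivative:
$$\dot\ell=(Zw)^T\xi+w^TP\eta.$$
By (19), $|w^TP|^2\le2(Zw)^TQw\le\sigma$. Hence $\dot\ell^2\le2\sigma(V+|\eta|^2)$. Dynkin's formula for $\ell^2I_{\rm f}$ gives
$$\rho\,\mathcal E[\ell^2(1-I_{\rm f})]=\mathcal E[(2\phi\ell^2-2\ell\dot\ell)I_{\rm f}]\le\mathcal E\big[((2\phi+1)\ell^2+\dot\ell^2)I_{\rm f}\big].$$
Now (20) and $\rho\ge1/R$ imply (21).

Finally, $W\hat v_i=\hat\ell+w^T(Z-s)^{-1}P\hat\eta$. On the imaginary axis, the Cauchy–Schwarz inequality gives
$$|w^T(Z-s)^{-1}P|\le\int_0^\infty|w^Te^{-Zt}P|\,dt\le\sqrt{\sigma/(2a)}.$$
The lemma follows from (21) and Plancherel's theorem. ∎

### C. Choice of nodes and weights

**Lemma 4.** *For each $i$, the nodes and weights can be chosen so that $\sigma\lesssim1$ and $|W(\mathrm i\omega)|\gtrsim\Gamma/(1+\omega^2)$ for all real $\omega$.*

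*Proof.* We choose masses $\mu_k>0$ and set
$$w_k=\mu_k(\zeta_k-\zeta_0),\qquad \zeta_0=\frac{\sum_k\mu_k\zeta_k}{\sum_k\mu_k}.$$
Then $\sum_k w_k=0$. We will arrange that
$$\sigma\lesssim1,\qquad\zeta_1\lesssim1,\qquad\zeta_1-\zeta_2\ge1/c,\qquad\mu_1,\mu_2\gtrsim\Gamma.\tag{22}$$

*Fast repair.* Take $n=2$, $\zeta_1=a+2$, $\zeta_2=a+1$ and $\mu_1=\mu_2=\Gamma$. By (6) and (10), $|p_k|\lesssim1/\Gamma$, so (22) holds.

*Slow repair.* Let the nodes be all zeros of $Y_i$ larger than $a$. Differentiating $\mathcal AY=sY$ in $s$ gives $(Y_{sx}Y-Y_sY_x)_x=Y^2$. Integrate this over the half-interval next to actuator $i$ and use $XY_x-X_xY=1$. At each node we find
$$X_i(\zeta_k)Y_i'(\zeta_k)=(-1)^iX_i(\zeta_k)^2\int Y(\zeta_k,x)^2dx,$$
where the integral is over that half-interval. This number is nonzero, and its sign does not depend on $k$. Take
$$\mu_k=\frac{(FF_*)(\zeta_k)}{(\zeta_k+1)^8\,|X_i(\zeta_k)Y_i'(\zeta_k)|}.$$
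For $k=1,2$, the numbers $\zeta_k-\Lambda$ and $X_i(\zeta_k)Y_i'(\zeta_k)$ do not depend on $\Lambda$. With (11), this gives the last three conditions in (22).

To bound $\sigma$, let $l\in\{0,1\}$. The second entry of $\zeta_k^lw_kp_k$ is zero. Up to a sign common to all $k$, its first entry is the residue at $\zeta_k$ of
$$\Psi_l(s)=\frac{s^l(s-\zeta_0)F_*(s)}{(s+1)^5\,Y_i(s)}.$$
The nodes are the only possible poles of $\Psi_l$ in $\operatorname{Re}s\ge a$. By (6), $\Psi_l$ decays like $|s|^{-2}$ in that half-plane, and $|\Psi_l(s)|\lesssim|s+1|^{-2}$ on its boundary. The residue theorem gives, for $t\ge0$,
$$e^{at}\,\big|(Z^lw)^Te^{-Zt}P\big|=\frac1{2\pi}\left|\int_{\mathbb R}\Psi_l(a+\mathrm i\omega)e^{-\mathrm i\omega t}d\omega\right|.$$
Plancherel's theorem now yields $\sigma\lesssim1$.

*The lower bound on $W$.* In both cases,
$$W(s)=-\frac1{\sum_k\mu_k}\sum_{j<k}\frac{\mu_j\mu_k(\zeta_j-\zeta_k)^2}{(\zeta_j-s)(\zeta_k-s)}.$$
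At $s=\mathrm i\omega$, all terms lie in a sector of half-angle $\vartheta=\arctan(|\omega|/\zeta_n)-\arctan(|\omega|/\zeta_1)$, and
$$\cos\vartheta=\frac{\zeta_1\zeta_n+\omega^2}{\sqrt{(\zeta_1^2+\omega^2)(\zeta_n^2+\omega^2)}}\ge\frac{\zeta_n}{\zeta_1}.$$
Projecting onto the axis of this sector gives
$$|W(\mathrm i\omega)|\ge\frac{\zeta_n}{\zeta_1}\,\frac{\sum_k\mu_k(\zeta_k-\zeta_0)^2}{\zeta_1^2+\omega^2}\ge\frac{\zeta_n}{\zeta_1}\,\frac{\min(\mu_1,\mu_2)\,(\zeta_1-\zeta_2)^2}{2(\zeta_1^2+\omega^2)}.$$
Since $\zeta_n>a\ge1$, the claim follows from (22). ∎

Combining (18) with Lemmas 3 and 4 for $i=1,2$ gives
$$\mathcal E[|\eta|^2]\lesssim\Gamma^{-2}(1+1/\phi)\,\mathcal E[|\eta|^2].$$
The quantity $\mathcal E[|\eta|^2]$ is finite and positive, so $\Gamma^2\lesssim1+1/\phi$. As $\Gamma$ is exponentially large in $\delta$, this forces $\phi\lesssim\Gamma^{-2}$. Theorem 1(b) follows after enlarging $c$. ∎

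## VI. Comparison Between Unilateral and Bilateral Actuation

Consider the unilateral plant, in which $v_2\equiv0$ and actuator 1 fails and is repaired at the rates $\phi$ and $\rho$.

**Theorem 2.** *Fix $\lambda$ and $R>2$. There is $c$ such that, for large $\delta$ and $1+\frac1R\le r\le R$, the unilateral plant is stabilizable if $\phi\le\delta^{-c}e^{-2\kappa(r)\delta}$ and is not stabilizable if $\phi\ge\delta^ce^{-2\kappa(r)\delta}$. For fixed $r<1$ and large $\delta$, it is not stabilizable for any $\phi$.*

*Proof.* If $r<1$, then $\rho<2s_1$ for large $\delta$. Starting from $e_1$ with the actuator down, the cost is at least $\int_0^\infty e^{(2s_1-\rho)t}dt=\infty$.

If $r\ge1+1/R$, repair is fast. Replace $b_n$ by its first entry, and replace $M,E,F,\Gamma$ by $D,E^2,F^2,\Gamma^2$. The fast-repair arguments use only the following facts about $M$: identity (5), simplicity of the zeros of its determinant, the first bound in (6), the bound (7), and the nonvanishing of its rows at $a+1$ and $a+2$. All of these hold after the replacement. Sections IV and V therefore apply, with a single outage state, with $V_2$ and $V_3$ omitted, and with $I_{\rm f}=1-I_{\rm d}$. ∎

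The table lists the limit of $\delta^{-1}\log(1/\phi)$ at the critical failure rate. Smaller values mean that less reliable actuators suffice.

| $r$ | Bilateral, model (I) | Unilateral |
|---|---|---|
| $3/4$ | $2.381$ | not stabilizable |
| $2$ | $0.452$ | $0.904$ |
| $5$ | $0.171$ | $0.343$ |

For $r>1$, the second actuator replaces the critical failure rate by its square root, up to powers of $\delta$. This whole gain comes from sharing the work while both actuators are healthy, since no use of the survivor improves on the exponent obtained by switching it off. For $1/2<r<1$, the second actuator makes stabilization possible at all, and our design uses the survivor during outages.

Theorem 1 also limits rapid stabilization of a fixed plant.

**Corollary 1.** *Consider $u_t=\epsilon u_{xx}+\lambda(x)u$ on $[-L,L]$ in model (S), with $\lambda$ bounded and $\rho>0$ fixed. Let $\gamma^*(\phi)$ be the supremum of the $\gamma$ for which, from every initial state and fault state, a causal control achieves $\mathbb E\int_0^\infty e^{2\gamma t}(\|u\|^2+|v|^2)dt<\infty$. Then, as $\phi\to0$,*
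$$\gamma^*(\phi)\sim\frac{\pi^2\,\epsilon}{128\,L^2\log^2(1+\sqrt2)}\;\log^2\frac1\phi .$$

*Proof.* Work in normalized units. Multiplying $u$ and $v$ by $e^{\gamma t}$ turns the requirement into stabilizability with $\Lambda=\gamma$. For fixed $\rho$ we have $\kappa(r)\delta=2\kappa(1)\delta+O(1)$. Theorem 1 then gives
$$2\kappa(1)\sqrt{\gamma^*}=\log(1/\phi)+O(\log\log(1/\phi)).$$
Restoring the units gives the formula. ∎

In this model one actuator is always available, and either one alone could assign any decay rate if it never failed. The limit is caused by the unpredictable transfers between the two ends.

## VII. Concluding Remarks

For strongly unstable one-dimensional reaction-diffusion equations, we have found the exact exponent of the actuator failure rate that bilateral control can tolerate in mean square. It is attained by linear feedback, also when the sensors are as unreliable as the actuators, and no causal controller improves it. The exponent changes form at $\rho=2\Lambda$, which is, to leading order, the repair rate above which the plant can be left uncontrolled during an outage.

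The results are asymptotic in $\delta$, and the polynomial factors have not been optimized. They concern second moments and do not exclude almost-sure stabilization at higher failure rates. The designs assume that the current fault state is known. Detection delays, actuators of unequal reliability, and the hyperbolic and wave equations of [1] are not treated here.

## References

[1] R. Vazquez and M. Krstic, "Bilateral boundary control of one-dimensional first- and second-order PDEs using infinite-dimensional backstepping," arXiv:1603.04913, 2016.

[2] S. Chen, R. Vazquez, and M. Krstic, "Folding bilateral backstepping output-feedback control design for an unstable parabolic PDE," arXiv:1906.05434, 2019.

[3] S. Kerschbaum and J. Deutscher, "Bilateral backstepping control of coupled linear parabolic PDEs with spatially varying coefficients," arXiv:2104.04854, 2021.

[4] R. Vazquez, J. Auriol, F. Bribiesca-Argomedo, and M. Krstic, "Backstepping for partial differential equations: A survey," *Automatica*, vol. 183, 112572, 2026.

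[5] J. Stoustrup and V. D. Blondel, "Fault tolerant control: A simultaneous stabilization result," *IEEE Trans. Automat. Control*, vol. 49, pp. 305–310, 2004.

[6] Y. Ji and H. J. Chizeck, "Controllability, stabilizability, and continuous-time Markovian jump linear quadratic control," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[7] O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, *Continuous-Time Markov Jump Linear Systems*. Springer, 2013.

[8] N. Elia, "Remote stabilization over fading channels," *Systems Control Lett.*, vol. 54, 2005.

[9] Q. Lü and E. Zuazua, "Robust null controllability for heat equations with unknown switching control mode," *Discrete Contin. Dyn. Syst.*, vol. 34, pp. 4183–4210, 2014.

[10] F. Colonius and G. Mazanti, "Decay rates for stabilization of linear continuous-time systems with random switching," arXiv:1511.06461, 2015.

[11] B. Laroche, P. Martin, and P. Rouchon, "Motion planning for the heat equation," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

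[12] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.*, vol. 43, 1971.

[13] D. Sarason, "Generalized interpolation in $H^\infty$," *Trans. Amer. Math. Soc.*, vol. 127, 1967.

[14] G. Tenenbaum and M. Tucsnak, "New blow-up rates for fast controls of Schrödinger and heat equations," *J. Differential Equations*, vol. 243, 2007.

[15] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*. Academic Press, 1987.
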